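# Worst-case spectral boundaries under rotationally invariant perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudospectrum of a matrix $A$ shows how far its eigenvalues can be moved by a perturbation adapted to its eigenvectors. We ask how far they can be moved by a perturbation $B$ whose law is rotationally invariant but otherwise arbitrary. We answer exactly in the large-$N$ limit, where $A$ and $B$ become bounded free operators. The resolvent of $A$ traces a surface above the complex plane. The least norm of $B$ that puts $z$ in the spectrum of $A+B$ is the Euclidean distance from $z$ to this surface or to the spectrum of $A$, whichever is nearer. It is attained by a scalar or by a multiple of a Poisson-kernel unitary. The same surface solves the problem for traceless perturbations and, in the sense of approximate eigenvalues, for normal perturbations with spectrum in a given compact set. For finite matrices with convergent $*$-moments and bounded resolvents off the limiting spectrum, the resulting regions asymptotically contain all eigenvalues. If the spectra also converge, this is sharp for the norm constraint.

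Much is known about the spectrum of $A+B$ when the law of $B$ is specified. For elliptic and bi-invariant $B$ there are detailed descriptions of the eigenvalue density, the support and the outliers [2, 7, 11, 18]. For general free summands, Lehner [12] and Biane and Lehner [3] gave sufficient conditions for a point to lie inside or outside the spectrum. Bousseyroux and Potters [4] derived two types of boundary equations, at a physics level of rigor, for an arbitrary rotationally invariant $B$. This means that $UBU^*$ has the law of $B$ for every unitary $U$. One of their motivations is stability analysis.

In a stability problem, however, one rarely knows the law of the perturbation. One knows its size, or that it is traceless or dissipative. The relevant curve is then the *envelope* of the boundaries of [4] over all admissible laws. Classical theory computes such envelopes when $B$ may be adapted to $A$:

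- (i) a norm constraint gives the pseudospectrum [16];
- (ii) normal summands with given eigenvalues are covered by a theorem of Wielandt [17];
- (iii) general unitary orbits were treated by Li, Poon and Sze [13], using the Davis–Wielandt shell [6].

These answers can be far too pessimistic for a perturbation that ignores the eigenvectors of $A$. We compute the envelope for such perturbations, a question we have not found in the literature. Our starting point is the criterion of [12]. We turn it into a necessary and sufficient condition for whole classes of perturbations, and we identify the extremal laws.

Operators are bounded and belong to a von Neumann algebra with a faithful normal tracial state $\tau$, which may be enlarged at will. We call $B$ **blind** if it is $*$-free from $A$. This is the large-$N$ form of rotational invariance. We write $\operatorname{sp}(X)$ for the spectrum, $\|X\|_2=\tau(X^*X)^{1/2}$, and $s(X)=\|X^{-1}\|^{-1}$, with $s(X)=0$ if $X$ is not invertible. As in [4], for $x\notin\operatorname{sp}(A)$ we set
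$$g_A(x)=\tau\big((x-A)^{-1}\big),\qquad h_A(x)=\|(x-A)^{-1}\|_2^2 .$$

## 1 Main results

We view $\mathbb C$ as the floor of the half-space $\mathbb C\times[0,\infty)$, and $|\cdot|$ denotes the Euclidean norm. *Geodesics* are the half-circles and half-lines orthogonal to the floor. Define
$$P_A(x)=\left(x-\frac{\overline{g_A(x)}}{h_A(x)},\ \frac{\sqrt{h_A(x)-|g_A(x)|^2}}{h_A(x)}\right),\qquad P_A(\infty)=\big(\tau(A),\|A-\tau(A)\|_2\big).\tag{1}$$
Expanding the square gives
$$|P_A(x)-z|^2=\frac{\|(z-A)(x-A)^{-1}\|_2^2}{\|(x-A)^{-1}\|_2^2}=|z-x|^2+\frac{1+2\operatorname{Re}\big((z-x)g_A(x)\big)}{h_A(x)}.\tag{2}$$

The **free shell** $S(A)$ consists of the points $P_A(x)$, the spectrum of $A$, and the geodesic arcs joining each $\lambda\in\operatorname{sp}(A)$ to the limit points of $P_A(x)$ as $x\to\lambda$. These arcs reduce to points if $h_A$ diverges at the spectrum, as it does for every finite matrix.

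For a nonempty compact set $K\subset\mathbb C$, let $H(K)$ be the set of pairs (mean, standard deviation) of probability measures on $K$. We say that $B$ is **confined to $K$** if
$$\Big(\varphi(B),\sqrt{\varphi(B^*B)-|\varphi(B)|^2}\Big)\in H(K)\quad\text{for every state }\varphi .$$
Normal operators with spectrum in $K$ are confined to $K$. Confinement to the disc $\{|\zeta|\le\varepsilon\}$ means $\|B\|\le\varepsilon$. Confinement to its left half adds the condition $B+B^*\le0$.

The first result is proved in Appendix A.2.

**Result 1.** *For every $A$, every nonempty compact $K$ and every $z\in\mathbb C$, the following are equivalent.*

1. *$\inf_B s(z-A-B)=0$, where $B$ ranges over blind operators confined to $K$.*
2. *The same holds with $B$ restricted to blind normal operators whose spectrum consists of at most three points of $K$.*
3. *$z=w+w'$, where $(w,\eta)\in S(A)$ and $(w',\eta)\in H(K)$ have the same height $\eta$.*

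We denote the set of these $z$ by $\Lambda_K(A)$.

**Remarks.**

- The criterion for adapted perturbations in [13] compares Davis–Wielandt shells, which are built from all vectors. The free shell uses only the resolvents $(x-A)^{-1}$, viewed as vectors of $L^2(\tau)$.
- The two boundary types of [4] are one and the same contact between two shells. Type 2 is the case where a parameter sits at infinity (Appendix A.1).
- For general $K$ we do not claim that the infimum is attained. For a disc it is, by the next result, which is proved in Appendix A.3.

**Result 2.** *For every $A$ and $z$,*
$$\min\{\|B\|:\ B\text{ blind},\ z\in\operatorname{sp}(A+B)\}=d_A(z):=\min\Big\{\operatorname{dist}(z,\operatorname{sp}A),\ \inf_x|P_A(x)-z|\Big\}.$$
*Write $d=d_A(z)$. If $d=\operatorname{dist}(z,\operatorname{sp}A)$, a scalar attains the minimum. Otherwise there is an $x$ with $|z-x|<d$ and $|P_A(x)-z|=d$, and the minimum is attained by*
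$$B=d\,(U+w)(1+\bar wU)^{-1},\qquad w=\frac{z-x}{d},\tag{3}$$
*where $U$ is a blind Haar unitary.*

**Remarks.**

- The union of all $\operatorname{sp}(A+B)$ with $B$ blind and $\|B\|\le\varepsilon$ is therefore $\{d_A\le\varepsilon\}$. This is the intersection of the floor with the $\varepsilon$-neighborhood of $S(A)$.
- Taking $x=z$ gives $d_A(z)\le h_A(z)^{-1/2}$, which is the bi-invariant threshold of [4]. If $A$ is not scalar, the inequality is strict for almost every $z\notin\operatorname{sp}(A)$, so Haar noise is almost never the worst. Indeed, equality and (2) force $\partial\log h_A+g_A=0$ at $z$. This real-analytic function vanishes only on a null set, because $\bar\partial\partial\log h_A>0$ by Cauchy–Schwarz.

The extremal perturbation (3) has mean $z-x$, whereas noise is usually centered. Set
$$\delta_A(z)=\inf\{\|B\|:\ B\text{ blind},\ \tau(B)=0,\ z\in\operatorname{sp}(A+B)\}.$$
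The next result is proved in Appendix A.4.

**Result 3.** *Let $z\notin\operatorname{sp}(A)$ and $\varepsilon>0$. Let $\Omega$ be the connected component of $z$ in*
$$\big\{x\in\mathbb C\setminus\operatorname{sp}(A):\ |z-x|\,|1+(z-x)g_A(x)|\le\varepsilon^2|g_A(x)|\big\}.\tag{4}$$
*Then $\delta_A(z)>\varepsilon$ if and only if $\Omega$ is compact and $|P_A(x)-z|>\varepsilon$ for all $x\in\Omega$. Moreover, $\delta_A(z)$ is unchanged if $B$ is restricted to positive multiples of the unitaries $V_\theta$ of Definition 2.*

We now return to matrices. Let $A_N$ be deterministic $N\times N$ matrices of bounded norm that converge in $*$-moments to $A$. Assume that
$$\limsup_{N\to\infty}\ \sup_{x\in X}\|(x-A_N)^{-1}\|<\infty\quad\text{for every compact }X\subset\mathbb C\setminus\operatorname{sp}(A).\tag{5}$$
The last result is proved in Appendix A.5.

**Result 4.** *Under these assumptions, the following hold.*

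1. *Let $L$ be a compact set disjoint from $\Lambda_K(A)$. There is a constant $C$ such that, for all $N\ge2$ and every rotationally invariant $B_N$ almost surely confined to $K$,*
$$\mathbb P\big(A_N+B_N\text{ has an eigenvalue in }L\big)\le C\,\frac{\log^2N}{N}.$$
*The same holds for traceless $B_N$ of norm at most $\varepsilon$, with $\{\delta_A\le\varepsilon\}$ in place of $\Lambda_K(A)$.*
2. *Assume also that each point of $\operatorname{sp}(A)$ is a limit of eigenvalues of $A_N$. Fix $z$, and let $B_N$ be the extremal perturbation of Result 2, with $U$ a Haar unitary matrix. Then $\|B_N\|=d_A(z)$, and any given neighborhood of $z$ contains an eigenvalue of $A_N+B_N$ with probability tending to one.*

**Remarks.**

- In the first part, $B_N$ need not converge and may have outliers.
- All the assumptions hold when $A_N$ is a direct sum of copies of a fixed matrix. Condition (5) holds for every strongly convergent sequence.
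- Sharpness at the level of matrix eigenvalues is proved only for the norm constraint. For the other classes it is proved for the limiting operators.

Section 2 lists the extremal ensembles and some shells. Section 3 applies the results.

## 2 Model random matrix ensembles

Below, $U$ is a Haar unitary, either a matrix or its limit.

**Definition 1 (Poisson ensemble).** For $|w|<1$, let $U_w=(U+w)(1+\bar wU)^{-1}$. This unitary is familiar from scattering theory [14]. Its limiting moments are $\tau(U_w^k)=w^k$ for $k\ge0$.

**Definition 2 (Polar ensemble).** For $|\theta|<1$, let $V_\theta$ be the unitary factor in the polar decomposition of $U+\theta U^*$.

We have $V_\theta^2=(U^2+\theta)(1+\bar\theta U^2)^{-1}$, and the odd moments of $V_\theta$ vanish. Hence
$$g_{V_\theta}(y)=\frac{y}{y^2-\theta}\qquad(|y|>1).\tag{6}$$
The operator $V_\theta$ depends norm-continuously on $\theta$, and its spectrum is the unit circle.

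Table 1 gives the shells of three families. A bi-invariant ($R$-diagonal) $A$ has spectrum $\{r_-\le|x|\le r_+\}$, where $r_+=\|A\|_2$. Here $r_-=\|A^{-1}\|_2^{-1}$ if $A$ is invertible and $r_-=0$ otherwise. Its powers are orthogonal, with $\|A^n\|_2=\|A\|_2^n$ [10], and this gives the first two rows.

The elliptic operator $E_t$, $-1\le t\le1$, has as its spectrum the filled ellipse with semi-axes $1\pm t$ [3]. On Fock space it is $l(f)+l(f')^*$, where $l$ denotes creation and $f,f'$ are unit vectors with $\langle f,f'\rangle=t$. Its resolvent sends the vacuum to $\sum_{n\ge0} g^{n+1}f^{\otimes n}$, which gives the third row. The last row follows from $(x-A)^{-1}=1/x+A/x^2$.

| $A$ | $g_A(x)$ | $1/h_A(x)$ | Surface traced by $P_A$ |
|---|---|---|---|
| bi-invariant, $\lvert x\rvert>r_+$ | $1/x$ | $\lvert x\rvert^2-r_+^2$ | hemisphere of radius $r_+$ |
| bi-invariant, $\lvert x\rvert<r_-$ | $0$ | $r_-^2-\lvert x\rvert^2$ | hemisphere of radius $r_-$ |
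| $E_t$ | $g$, where $x=1/g+tg$, $\lvert g\rvert<1$ | $\lvert g\rvert^{-2}-1$ | half-ellipsoid $(\bar g+tg,\sqrt{1-\lvert g\rvert^2})$ |
| $A^2=0$, $\|A\|_2=m>0$ | $1/x$ | $\lvert x\rvert^4/(\lvert x\rvert^2+m^2)$ | sphere of diameter $m$ resting on $0$ |

*Table 1. Free shells of three families.*

## 3 Explicit examples

### 3.1 Domes

**Proposition 1.** *If $A$ is bi-invariant or elliptic, then $d_A(z)=\operatorname{dist}(z,\operatorname{sp}A)$. For the Ginibre limit $A=E_0$, the set $\{\delta_A\le\varepsilon\}$ is the disc*
$$|z|^2\le\varepsilon^2+\frac{1+\sqrt{1+8\varepsilon^2}}{2}.$$

**Remarks.**

- For small $\varepsilon$, the Ginibre edge moves by about $\varepsilon^2/2$ under Haar noise and by $3\varepsilon^2/2$ under the worst centered blind noise. It moves by exactly $\varepsilon$ under the worst blind perturbation. An adapted perturbation moves it by order $\varepsilon^{2/3}$ [9].
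- The radius above is that of the tips of the bow tie of [4], obtained by adding $\varepsilon$ times a balanced sign matrix. That example is therefore extremal.

*Proof.* The distance from a point of the floor to a hemisphere is attained on its equator. The half-ellipsoid lies vertically above the spectrum. This proves the first claim.

For the second, take $z>1$ by symmetry and put $v=z^2-\varepsilon^2$. The set (4) is the part of the disc $|x-z|\le\varepsilon^2/z$ lying in $|x|>1$. So $\Omega$ is compact exactly when $v>z$. In that case $|P_A(x)-z|^2=z^2+1-2z\operatorname{Re}(1/x)$ is smallest at $x=v/z$. Result 3 then reduces to the two conditions $v>z$ and $v^2>v+2\varepsilon^2$. Together they say $v>(1+\sqrt{1+8\varepsilon^2})/2$. ∎

### 3.2 Soap bubble

**Proposition 2.** *If $A^2=0$, then $\{d_A\le\varepsilon\}$ is the disc $|z|^2\le\varepsilon^2+\varepsilon\|A\|_2$.*

**Remarks.**

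- The ordinary pseudospectrum is given by the same formula with $\|A\|$ in place of $\|A\|_2$.

*Proof.* With $m=\|A\|_2$, Table 1 gives $d_A(z)=\sqrt{|z|^2+m^2/4}-m/2$. ∎

### 3.3 Stirring

**Proposition 3.** *Let $E_1$ be a blind semicircular operator, the limit of the GUE. For every $A$,*
$$\sup_{\substack{B\text{ blind}\\B+B^*\le0}}\max\operatorname{Re}\operatorname{sp}(A+B)=\sup_{\sigma\ge0}\ \max\operatorname{Re}\operatorname{sp}(A+i\sigma E_1)=\max_{(w,\eta)\in S(A)}\operatorname{Re}w .$$

**Remarks.**

- A stability margin that survives skew-Hermitian GUE couplings of every strength thus survives every blind dissipative coupling.

*Proof.* Every dissipative $B$ is confined to a left half-disc. By Result 1, the first quantity is at most the third. The second is clearly at most the first.

It remains to bound the third by the second. We may assume that $A$ is not scalar. The region $\{\operatorname{Re}w\le\gamma\}$ is closed and geodesically convex for every $\gamma$. So it suffices to treat the spectrum, which $\sigma=0$ covers, and the points $P_A(x)$ with $x$ finite.

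Put $g=g_A(x)$, $\sigma^2=1/h_A(x)$ and $z=x-\sigma^2g$. Then $\sigma|g|<1$, and $\operatorname{Re}z$ is the real part of the first coordinate of $P_A(x)$. Let $b=z-i\sigma E_1$. If $g\ne0$, Table 1 shows that at $y=x-1/g$ we have $g_b(y)=-g$ and $1/h_b(y)=|g|^{-2}-\sigma^2$. Thus $(x,y)$ is a critical linked pair for $(A,b)$, in the sense of Appendix A.1. If $g=0$, the same is true of $(x,\infty)$. Lemma 2 gives $z\in\operatorname{sp}(A+i\sigma E_1)$. ∎

### 3.4 Loaded dice

**Proposition 4.** *Let $K_1,K_2\subset\mathbb C$ be finite and nonempty. The following are equivalent.*

1. *$z$ is an eigenvalue of $A+B$ for some normal matrices with eigenvalues in $K_1$ and $K_2$, respectively.*
2. *$z\in\operatorname{sp}(A+B)$ for some free normal operators with spectra in $K_1$ and $K_2$, respectively.*
3. *$H(z-K_1)\cap H(K_2)\neq\emptyset$.*

**Remarks.**

- The equivalence of 1 and 3 is a form of Wielandt's theorem [17]. Condition 2 says that anything achieved by choosing the eigenvectors is also achieved in generic position by choosing the multiplicities.

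*Proof.* Put $a=z-A$ and $b=B$. Under 1 or 2, some state vanishes on $(a-b)^*(a-b)$. In that state $a$ and $b$ have the same mean and variance, which gives 3.

Conversely, let $\nu_1$ on $z-K_1$ and $\nu_2$ on $K_2$ have the same mean and standard deviation, forming a point $q$. Realize them as the spectral measures of diagonal matrices $a,b$ of equal size at unit vectors $v_1,v_2$. The pairs $(v_1,av_1)$ and $(v_2,bv_2)$ have the same Gram matrix. A unitary change of basis therefore gives 1.

If $q$ lies on the floor, scalars give 2. Otherwise choose a geodesic through $q$ whose ends $x,y$ are finite and avoid all the atoms. Take free normal $a,b$ with laws proportional to $|\zeta-x|^2\nu_1$ and $|\zeta-y|^2\nu_2$. Then $P_a(x)=q=P_b(y)$, so $(x,y)$ is a critical linked pair and Lemma 2 gives 2. ∎

## A Appendices

We study $a-b$ for free $a$ and $b$, and apply the conclusions to $a=z-A$, $b=B$. The shell $S(z-A)$ is the image of $S(A)$ under $(w,\eta)\mapsto(z-w,\eta)$.

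### A.1 Chords and linked pairs

**The ball.** Following Davis [6], we use the projective model of hyperbolic space. Let $\mathbb B$ be the set of positive semidefinite Hermitian forms $Q$ on the polynomials $\ell(\zeta)=c\zeta+e$, normalized by $Q(1)+Q(\zeta)=1$. It is a closed three-dimensional ball. We identify $(w,\eta)$ with the normalization of
$$Q(c\zeta+e)=|cw+e|^2+|c|^2\eta^2,$$
and $\infty$ with the form $|c|^2$. The boundary of $\mathbb B$ is then the Riemann sphere $\widehat{\mathbb C}$. Geodesic arcs become segments $[p,q]$, and $H(K)$ becomes the convex hull of $K$.

For $\rho>0$, the sign of $|p|-\rho$ is that of the affine function
$$F_\rho(Q)=Q(\zeta)-\rho^2Q(1).$$
In particular, the sets $\{|p|\le\rho\}$, $\{|p|\ge\rho\}$ and $\{|p|>\rho\}$ are convex.

For $x\in\widehat{\mathbb C}$, let $\ell_x$ be a polynomial with unit coefficient vector that vanishes at $x$, with $\ell_\infty$ constant. We write $Q_x$ for the point $x$ of $\mathbb B$ when forming convex combinations.

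If $x\notin\operatorname{sp}(a)$, then $P_a(x)$ is the normalization of $\ell\mapsto\|\ell(a)\ell_x(a)^{-1}\|_2^2$. There is a unique point $y=T_a(x)$ such that
$$\alpha=\ell_y(a)\ell_x(a)^{-1}$$
has trace zero. Explicitly, $T_a(x)=x-1/g_a(x)$ and $T_a(\infty)=\tau(a)$. The map $T_a$ is holomorphic into $\widehat{\mathbb C}$ and has no fixed point. The condition $\tau(\alpha)=0$ says that $P_a(x)$ is diagonal in the basis $(\ell_x,\ell_y)$. Hence
$$P_a(x)=\frac{Q_y+\|\alpha\|_2^2\,Q_x}{1+\|\alpha\|_2^2}\in[y,x).\tag{7}$$
In other words, *$T_a(x)$ is the other end of the chord from $x$ through $P_a(x)$.*

**Two properties of the shell.** First, the normalized forms $\ell\mapsto\varphi(\ell(a)^*\ell(a))$, with $\varphi$ a state, fill a compact convex set. This set contains every $P_a(x)$, and it meets the sphere exactly in $\operatorname{sp}(a)$. It therefore contains $S(a)$, so $S(a)\cap\widehat{\mathbb C}=\operatorname{sp}(a)$.

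Second, $S(a)$ is compact and connected. Attach to $x\notin\operatorname{sp}(a)$ the point $P_a(x)$, and to $\lambda\in\operatorname{sp}(a)$ the point $\lambda$ together with its arcs. This assigns a nonempty connected set to each point of the connected compact space $\widehat{\mathbb C}$. The assignment has closed graph, and the union of its values is $S(a)$.

**Linked pairs.** Call $(x,y)$ a **linked pair** for $(a,b)$ if $x\notin\operatorname{sp}(a)$, $y\notin\operatorname{sp}(b)$, $y=T_a(x)$ and $x=T_b(y)$. Then $\alpha$ and $\beta=\ell_x(b)\ell_y(b)^{-1}$ are free and centered. Put $\kappa=\|\alpha\|_2\|\beta\|_2$. By (7),
$$P_b(y)-P_a(x)=\frac{1-\kappa^2}{(1+\|\alpha\|_2^2)(1+\|\beta\|_2^2)}\,(Q_x-Q_y).\tag{8}$$
The pair is **critical** if $\kappa=1$, that is, if $P_a(x)=P_b(y)$. It is **subcritical** if $\kappa<1$, that is, if $P_b(y)\notin[y,P_a(x)]$.

For finite $x,y$, being linked means $g_a(x)=-g_b(y)=1/(x-y)$. Writing $g$ for this value, criticality reads
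$$\frac1{h_a(x)}+\frac1{h_b(y)}=\frac1{|g|^2}.$$
In view of [5, Result 4], this is the type 1 equation of [4]. For $x=\infty$, being linked means $y=\tau(a)$ and $g_b(y)=0$. Criticality then reads $\|a-\tau(a)\|_2^2\,h_b(y)=1$, which is the type 2 equation.

The next lemma is a quantitative form of [10, Proposition 4.1] and [12, Corollary 4.2].

**Lemma 1.** *Let $\alpha,\beta$ be free and centered, and let $\kappa=\|\alpha\|_2\|\beta\|_2$. If $\kappa=1$, then $1-\alpha\beta$ is not invertible. If $\kappa<1$, the Neumann series converges in norm, and*
$$\|(1-\alpha\beta)^{-1}\|\le1+\frac{5\|\alpha\|\|\beta\|}{(1-\kappa)^2},\qquad\|(1-\alpha\beta)^{-1}\|_2^2=\frac1{1-\kappa^2}.\tag{9}$$

*Proof.* The words $(\alpha\beta)^n$ are orthogonal in $L^2$ and have norms $\kappa^n$. If $\kappa=1$, then $\sum_{n<k}(\alpha\beta)^n$ has norm $\sqrt k$, while its image under $1-\alpha\beta$ has norm $\sqrt2$. So $1-\alpha\beta$ is not invertible.

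For the norm bound, let $\Pi$ project onto the reduced words beginning with a letter from the algebra of $\alpha$. Then $\alpha$ is the sum of three parts:

- a creation part $\Pi\alpha\Pi^\perp$, of norm at most $\|\alpha\|_2$;
- an annihilation part $\Pi^\perp\alpha\Pi$, of norm at most $\|\alpha\|_2$;
- a neutral part $\Pi\alpha\Pi$, of norm at most $\|\alpha\|$.

Split $\beta$ in the same way. The two projections are orthogonal to each other. So a nonzero term of $(\alpha\beta)^n$ consists, from left to right, of creations, at most one neutral part, and annihilations. There are $4n+1$ such terms, each of norm at most $\|\alpha\|\|\beta\|\kappa^{n-1}$. Summing over $n$ gives the first estimate, and orthogonality gives the second. ∎

Write $\ell_x=c\zeta+e$, $\ell_y=c'\zeta+e'$ and $D=ce'-c'e\neq0$. Expanding gives
$$D\,(a-b)=\ell_x(a)\,(1-\alpha\beta)\,\ell_y(b).\tag{10}$$
This is Haagerup's factorization [12, Proposition 4.3] in homogeneous form.

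Fix $a$ and let $b$ vary. We call a family of subcritical pairs **uniform** if:

- $x$ stays in a compact subset of $\widehat{\mathbb C}\setminus\operatorname{sp}(a)$;
- $\|b\|$ and $\|\ell_y(b)^{-1}\|$ are bounded;
- the distance in $\mathbb B$ between $P_a(x)$ and $P_b(y)$ is bounded below.

**Lemma 2.**

1. *If there is a critical pair, $a-b$ is not invertible.*
2. *If $(x,y)$ is subcritical, $a-b$ is invertible. Moreover, $s(x-a)\ge s(a-b)$ if $x$ is finite, and $s(y-b)\ge s(a-b)$ if $y$ is finite.*
3. *In a uniform family, $|D|$, $1-\kappa$ and $s(a-b)$ are bounded below.*
4. *Suppose $T_{b_t}(y)$ and $P_{b_t}(y)$ are jointly continuous in $(t,y)$. Then a subcritical pair for $b_{t_0}$ extends to a continuous family of subcritical pairs for $t$ near $t_0$.*

*Proof.* Part 1 and the invertibility in part 2 follow from (10) and Lemma 1. Since $D=c\ell_y-c'\ell_x$,
$$(a-b)^{-1}=(c-c'\beta)\sum_{n\ge0}(\alpha\beta)^n\,\ell_x(a)^{-1}.$$
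The conditional expectation onto the algebra of $a$ kills every reduced word containing $\beta$. It therefore maps $(a-b)^{-1}$ to $c\,\ell_x(a)^{-1}=(a-x)^{-1}$, which is the usual subordination identity. Conditional expectations are contractive, so the bound for $x$ follows. The bound for $y$ is symmetric.

In part 3, $|D|$ is bounded below because $T_a$ is continuous and has no fixed point. Equation (8) bounds $1-\kappa$ below. Then (9) and (10) bound $s(a-b)$ below.

For part 4, parametrize the points near $x$ and $y$ as the zeros of $\ell_x-u\ell_y$ and $\ell_y-v\ell_x$. In these coordinates $T_a$ is defined by $\tau\big((\alpha-v)(1-u\alpha)^{-1}\big)=0$, so $v=\tau(\alpha^2)u+O(u^2)$. Likewise $T_b$ has derivative $\tau(\beta^2)$. The derivative of $T_b\circ T_a$ at its fixed point $x$ thus has modulus at most $\kappa^2<1$. By Rouché's theorem the fixed point persists and moves continuously. It remains subcritical by continuity. ∎

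### A.2 Proof of the first result

Condition 3 says that $S(a)$ meets $H(K)$. Clearly 2 implies 1, so two cases remain.

**First case: $S(a)\cap H(K)=\emptyset$.** We show that 1 fails. Let $b$ be confined to $K$. For $y\notin K$ we have $s(\ell_y(b))\ge\min_K|\ell_y|>0$ and $P_b(y)\in H(K)$.

Consider all subcritical pairs with $y\notin K$, for all such $b$. We claim that this family is uniform. From any sequence in it, extract a subsequence along which
$$x_n\to x,\qquad y_n\to y,\qquad P_a(x_n)\to p\in S(a),\qquad P_{b_n}(y_n)\to q\in H(K).$$
Subcriticality gives $p\in[y,q]$ and $q\in[p,x]$. Disjointness has three consequences:

- $p\neq q$;
- $y\notin K$, since otherwise $p\in H(K)$ by convexity;
- $x\notin\operatorname{sp}(a)$, since otherwise $q$ lies on one of the arcs of $S(a)$.

This proves the claim.

It remains to show that each $b$ has such a pair. Fix $\lambda\in K$, and let $b_t=b\oplus\lambda$, where the trace gives weight $t$ to the first summand. Each $b_t$ is confined to $K$. The maps $T_{b_t}$ and $P_{b_t}$ are continuous on $[0,1]\times(\widehat{\mathbb C}\setminus K)$.

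At $t=0$, take $x=\lambda$, which is not in $\operatorname{sp}(a)$, and $y=T_a(\lambda)$. We have $y\notin K$, since otherwise $P_a(\lambda)\in[y,\lambda]\subset H(K)$. This pair is linked, with $\kappa=0$.

The set of $t$ for which $b_t$ has a subcritical pair with $y\notin K$ is open by Lemma 2(4). It is closed by the limiting argument above. It therefore contains $1$, and Lemma 2(3) gives $\inf_b s(a-b)>0$.

**Second case: $S(a)\cap H(K)\ne\emptyset$.** We show that 2 holds. Suppose instead that $s(a-b)\ge c_0>0$ for all normal $b$ whose spectrum consists of at most three points of $K$.

The connected set $S(a)$ contains a point of the sphere, and such a point is not interior to $H(K)$. So $S(a)$ contains a boundary point $q$ of $H(K)$. By Carathéodory's theorem in a supporting plane, $q$ is the mean and standard deviation of a measure $\nu$ on at most three points of $K$. If $q$ were on the sphere, it would belong to $K\cap\operatorname{sp}(a)$, and the scalar $b=q$ would give a contradiction. Hence $q$ has positive height.

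By the definition of $S(a)$, there are finite points $x_n\notin\operatorname{sp}(a)$ with $x_n\to x$ and $P_a(x_n)\to p$, such that one of the following holds:

- $x\in\operatorname{sp}(a)$ and $q\in[p,x]$;
- $x\notin\operatorname{sp}(a)$ and $q=P_a(x)$.

In both situations we can choose $q_n\to q$ in the open segment between $P_a(x_n)$ and $x_n$. Put $y_n=T_a(x_n)$.

Push $\nu$ forward by complex affine maps tending to the identity, so that the image $\nu_n$ has mean and standard deviation $q_n$. The mean of $\nu_n$ differs from $y_n$, since otherwise the geodesic through $q_n$ would be vertical and $x_n$ would be $\infty$. After an arbitrarily small rotation about this mean, $y_n$ is not an atom of $\nu_n$.

Let $b_n$ be normal, with law proportional to $|\ell_{y_n}|^2\nu_n$. Its eigenvalues are within $o(1)$ of those of $\nu$, so $s(a-b_n)\ge c_0/2$ for large $n$. By construction $P_{b_n}(y_n)=q_n$. By (7), $T_{b_n}(y_n)=x_n$, and the pair $(x_n,y_n)$ is subcritical.

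Lemma 2(2) gives $s(x_n-a)\ge c_0/2$, which excludes $x\in\operatorname{sp}(a)$. Hence $P_a(x_n)$ and $P_{b_n}(y_n)$ converge to the same interior point $q$ of the chord $[T_a(x),x]$. It follows that $\kappa_n\to1$, while $|D_n|$ stays bounded below. By (9), $\|(1-\alpha_n\beta_n)^{-1}\|_2\to\infty$. By (10), this contradicts $s(a-b_n)\ge c_0/2$. ∎

### A.3 Proof of the second result

Let $d=d_a(0)$. Since $\{|p|\ge d\}$ is closed and convex, it contains all of $S(a)$. For the disc $K$ of radius $\varepsilon$, the set $H(K)$ is the half-ball $\{|p|\le\varepsilon\}$. By Result 1, $a-b$ is therefore invertible whenever $\|b\|<d$.

If $d=\operatorname{dist}(0,\operatorname{sp}a)$, a scalar of modulus $d$ makes $a-b$ singular. Otherwise $d\ge s(a)>0$, and we rescale so that $d=1$. Then $\operatorname{sp}(a)$ misses the closed unit disc.

**The infimum is attained in the open disc.** Suppose, for a contradiction, that $|P_a(x)|>1$ for all $|x|<1$.

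We first check that $|T_a(x)|>1$ for $|x|\le1$. If $x\ne y$ both lie in the closed unit disc, then $\ell_y/\ell_x$ maps the exterior of that disc onto a disc or half-plane that avoids $0$. The trace of an operator lies in the convex hull of its spectrum [8]. Hence $\tau(\ell_y(a)\ell_x(a)^{-1})\neq0$, as required.

By (7), we now have $|P_a(x)|>1$ for $|x|=1$ as well. By compactness there is $\rho>1$ such that
$$x\notin\operatorname{sp}(a),\qquad|T_a(x)|>\rho,\qquad|P_a(x)|>\rho\qquad\text{for all }|x|\le\rho .$$

Let $\|b\|\le\rho$. For $|y|>\rho$ we have $|P_b(y)|\le\rho$, so (7) forces $|T_b(y)|\le\rho$. By Brouwer's theorem, $T_b\circ T_a$ has a fixed point $x$ with $|x|\le\rho$. The resulting linked pair is subcritical, because $F_\rho>0$ on $[y,P_a(x)]$ while $F_\rho(P_b(y))\le0$.

The three strict conditions above hold on a compact disc, so these pairs form a uniform family. Lemma 2(3) and Result 1 then show that $S(a)$ misses $\{|p|\le\rho\}$. This contradicts $d=1$.

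**The extremal perturbation.** We now have $w$ with $|w|<1$ and $|P_a(w)|=1$. Put $C=(1-\bar wa)(a-w)^{-1}$. Every Hermitian form satisfies
$$Q(1-\bar w\zeta)-Q(\zeta-w)=(1-|w|^2)\big(Q(1)-Q(\zeta)\big).$$
Applied to $P_a(w)$, this gives $\|C\|_2=1$. Moreover,
$$(a-U_w)(1+\bar wU)=(a-w)(1-CU).\tag{11}$$
Realize $U$ as a product $U'U''$ of two Haar unitaries that are free from each other and from $a$. Then $CU'$ and $U''$ are free and centered. Lemma 1 shows that $1-CU$ is not invertible, and neither is $a-U_w$. Undoing the scaling gives (3). ∎

### A.4 Proof of the third result

Replace $a$ by $(z-A)/\varepsilon$, so that the threshold becomes $1$. The set (4) becomes
$$E=\{0\}\cup\{x\in\mathbb C\setminus\operatorname{sp}(a):\ |x|\,|T_a(x)|\le1\},$$
and $\Omega$ is the component of $0$.

**First case: $\Omega$ is compact and $|P_a|>1$ on it.** Let $b$ be a centered contraction. As in A.3, $T_b$ maps $\{|y|>1\}$ into the closed unit disc. Since $T_b(\infty)=0$, Schwarz's lemma gives $|T_b(y)|\le1/|y|$. So every linked pair with $|y|>1$ has $x\in E$ and $|x|<1$.

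Consider the subcritical pairs with $x\in\Omega$ and $|y|>1$, for all centered contractions $b$. A limit $(x,y)$ of such pairs has $x\in\Omega$ and $|x|\le1$. It also has $|y|>1$, since otherwise (7) would give $|P_a(x)|\le1$. Finally, $|P_a(x)|>1$, whereas $|P_b(y)|\le1$ throughout. The family is therefore uniform.

Now follow the path $b_t=tb$. At $t=0$, the pair $(0,T_a(0))$ is in the family, again by (7). The set of $t$ admitting a pair in the family is closed, by the previous paragraph. It is open by Lemma 2(4), because the continued point $x$ moves continuously in $E$ and so stays in $\Omega$.

Hence $s(a-b)\ge c_0>0$ for all centered contractions. Every centered $b$ with $\|b\|\le1+c_0/2$ is within $c_0/2$ of a centered contraction, so $a-b$ is invertible for these as well. Thus $\delta_A(z)>\varepsilon$.

**Second case: there is $\rho>1$ such that $a-\rho'V_\theta$ is invertible for all $0<\rho'\le\rho$ and $|\theta|<1$.** We show that $\Omega$ is compact and that $|P_a|>1$ on it. Together with the first case, this proves both assertions of Result 3.

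Let
$$\Omega'=\{x\in\Omega:\ |x|<1,\ |P_a(x)|>\rho\},$$
which is open in $\Omega$. By the argument following (11), $a-\rho'V_0$ is singular for $\rho'=\|a^{-1}\|_2^{-1}=|P_a(0)|$. Hence $|P_a(0)|>\rho$, and $0\in\Omega'$.

Let $x\in\Omega'$ and $y=T_a(x)$. By (7), $|y|>\rho$, and so $|x|\le1/\rho$. Put $\theta=xy/\rho^2$, with $\theta=0$ if $x=0$. Then $|\theta|\le\rho^{-2}$. For $b=\rho V_\theta$, equation (6) gives $T_b(y)=\rho^2\theta/y=x$. The pair is subcritical, because $F_\rho>0$ on $[y,P_a(x)]$ while $F_\rho(P_b(y))=0$.

The operators $a-\rho V_\theta$ with $|\theta|\le\rho^{-2}$ form a norm-compact set of invertible operators. By Lemma 2(2), $x$ stays away from $\operatorname{sp}(a)$, and $y$ stays away from the circle of radius $\rho$. Any limit point $x$ of $\Omega'$ therefore satisfies
$$x\in\Omega,\qquad|x|\le1/\rho,\qquad|T_a(x)|>\rho,\qquad|P_a(x)|\ge\rho .$$
As before, it belongs to a linked pair for some $b=\rho V_\theta$. The function $F_\rho$ has a single zero on the chord of that pair, namely $P_b(y)$. If $|P_a(x)|=\rho$, the pair would be critical and $a-b$ would be singular. So $x\in\Omega'$.

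Thus $\Omega'$ is nonempty, compact and open in the connected set $\Omega$, and it equals $\Omega$. ∎

### A.5 Proof of the fourth result

We use two published theorems, and write $\operatorname{tr}$ for the normalized trace.

- **Parraud** [15, Theorem 1.1]. Let $U_N$ be a Haar unitary matrix and $Z$ a family of deterministic matrices. Let $u$ be a Haar unitary free from $M_N(\mathbb C)$. For a self-adjoint polynomial $p$ and a smooth function $f$,
$$\big|\mathbb E\operatorname{tr}f(p(U_N,Z))-\tau f(p(u,Z))\big|\le C\|f\|_{C^6}\frac{\log^2N}{N^2},$$
where $C$ depends only on $p$ and on a bound for the norms of $Z$.
- **Single ring theorem** [1, Corollary 1.12 and Remarks 1.13–1.14], [10]. Let $C_N$ be deterministic matrices of bounded norm. Suppose their singular value distributions converge to the law of $|C|$, and that this law is not a point mass and has no atom at $0$. Then the eigenvalue distribution of $C_NU_N$ converges weakly in probability to a rotation-invariant probability measure. The support of that measure has outer radius $\|C\|_2$.

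**First part.** Fix $z\in L$ and put $a_N=z-A_N$. For every deterministic matrix $b$ in the class considered, Appendix A.2 or A.4 provides a subcritical pair $(x,y)$ for $(a,b)$. These pairs form a uniform family, independently of $N$.

Let $\alpha_N=\ell_y(a_N)\ell_x(a_N)^{-1}$. By (5), $\ell_x(a_N)^{-1}$ and $\alpha_N$ are uniformly bounded for large $N$. Write $X^{-1}=(X^*X)^{-1}X^*$ and approximate $t\mapsto1/t$ by polynomials. Convergence in $*$-moments then gives, uniformly over the family,
$$\operatorname{tr}\alpha_N\to0,\qquad\|\alpha_N\|_2-\|\alpha\|_2\to0 .$$

Apply (9) to the free centered operators $\alpha_N-\operatorname{tr}\alpha_N$ and $u\beta u^*$. The remaining term $(\operatorname{tr}\alpha_N)\,u\beta u^*$ tends to zero in norm. By (10), there is $c_0>0$ such that $s(a_N-ubu^*)\ge c_0$ for all large $N$ and all $b$.

Choose a smooth $f\ge0$ that equals $1$ on $[0,c_0^2/4]$ and vanishes on $[c_0^2,\infty)$. Apply Parraud's estimate to $|a_N-U_NbU_N^*|^2$. The free term vanishes, so Markov's inequality gives
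$$\mathbb P\big(s(a_N-U_NbU_N^*)\le c_0/2\big)\le C\,\frac{\log^2N}{N}.$$
A rotationally invariant $B_N$ has the law of $U_NB_NU_N^*$ with $U_N$ independent of $B_N$, so we may condition on $B_N=b$. Since $s$ is 1-Lipschitz in $z$, finitely many points $z$ suffice to cover $L$. Enlarging $C$ takes care of small $N$.

**Second part.** When the extremal perturbation is a scalar, the claim follows from the additional assumption. Otherwise call the target point $z_0$, and take $d$ and $w$ as in (3). For $z$ in a small disc $O$ centered at $z_0$, put
$$a_z=\frac{z-A}{d},\qquad C(z)=(1-\bar wa_z)(a_z-w)^{-1}.$$
Define $C_N(z)$ in the same way from $A_N$. By (5), it is holomorphic and uniformly bounded on $O$ for large $N$. By (11), the eigenvalues of $A_N+B_N$ in $O$ are the zeros of $\det(1-C_N(z)U_N)$. Set
$$\phi_N(z)=\frac1N\log\big|\det(1-C_N(z)U_N)\big| .$$

We have $\|C(z_0)\|_2=1$. The spectral radius of $C(z_0)$ is less than $1$, because $\operatorname{sp}(a_{z_0})$ misses the closed unit disc. After shrinking $O$, the spectral radius of $C(z)$ is less than $\|C(z)\|_2$ throughout $O$. In particular, $|C(z)|$ is not scalar.

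An operator in a tracial von Neumann algebra has at most countably many eigenvalues, so $C(z)$ has a kernel for at most countably many $z$. Fix a countable dense set $Y\subset O$ that avoids them. For $z\in Y$, the single ring theorem applies. Let $\mu_z$ be its limit measure, and put $\phi(z)=\int\log^+|\zeta|\,d\mu_z(\zeta)$. Then
$$0\le\phi(z)\le\log^+\|C(z)\|_2,\qquad\phi(z)>0\iff\|C(z)\|_2>1 .\tag{12}$$

We claim that $\phi_N(z)\to\phi(z)$ in probability for $z\in Y$. The map $\zeta\mapsto\log|1-e^{it}\zeta|$ is continuous with values in $L^1([0,2\pi],dt)$. Hence $\frac1N\log|\det(1-e^{it}C_N(z)U_N)|$ converges to the constant $\phi(z)$ in $L^1(dt)$, in probability. Its law does not depend on $t$, and the claim follows.

Suppose that, along a subsequence, $O$ contains no eigenvalue with probability bounded below. Pass to a further subsequence along which $\phi_N\to\phi$ almost surely on $Y$. With positive probability, this convergence holds and $\phi_N$ is harmonic on $O$ for infinitely many $N$.

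The functions $\phi_N$ are uniformly bounded above. By Harnack's principle, $\phi$ therefore extends to a harmonic function on $O$. By (12), this function is nonnegative and vanishes at $z_0$, so it vanishes identically. Again by (12), $\|C(z)\|_2\le1$ on $O$.

However, $C'(z_0)=-d^{-1}(1-|w|^2)(a_{z_0}-w)^{-2}\neq0$. For small $r>0$, this gives
$$\frac1{2\pi}\int_0^{2\pi}\|C(z_0+re^{it})\|_2^2\,dt\ \ge\ 1+r^2\|C'(z_0)\|_2^2>1,$$
a contradiction. ∎
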